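# Motion reversal without a strobe in delay-coupled neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wheel under steady light can appear to turn backwards, although no shutter samples its image. We prove that such reversals occur in the delay-coupled neural field of Parks and Kilpatrick, who obtained reversal with pulsed input. We assume a Heaviside firing rate, smooth even kernels of lateral inhibition type, and an initial state near a bump. The stimulus rotates continuously at speed $c$, with amplitude below a threshold that is independent of $c$ and of the delay $\tau$. The bump then has a mean speed $v$ and stays within a fixed distance of uniform rotation for all time. In the limit of long delay and slow stimulus, its displacement per delay is that of a network shown still frames $\tau$ apart. For a nondegenerate stimulus with $N$ spokes and a bump started at rest, this yields the stroboscopic law $v=c-2\pi m/(N\tau)+o(1/\tau)$ in a window around each resonance $m\ge1$. The window has width of the order of the amplitude divided by $\tau$, and motion is reversed on its lower side. At fixed delay we compute $v$ to second order in the amplitude. For cosine kernels and a sinusoidal stimulus, the sign of this term is given by the function whose zeros select the speeds of input-free traveling bumps. The proofs rest on a comparison principle for the exact interface equations that is uniform in the delay.

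**Key words.** neural fields, delay differential equations, wagon wheel illusion, interface methods, rotation number

**AMS subject classifications.** 92B20, 45G10, 34K12, 37C65, 37E45

## 1. Introduction

A camera that films an $N$-spoked wheel at intervals $\tau$ cannot distinguish the angular speed $c$ from its aliases $c-2\pi m/(N\tau)$. When the slowest alias is negative, the filmed wheel runs backwards. Observers also report reversals under continuous illumination [19, 17], where there are no frames. One explanation is that the visual system takes snapshots of its own [22]. Another attributes the effect to spurious responses of delay-and-compare motion detectors and to rivalry between them [19, 12].

Parks and Kilpatrick [15] proposed a circuit model for these phenomena. Two ring neural fields are coupled with a transmission delay, and the center of an activity bump encodes the perceived angle. They found that the delay creates a discrete set of traveling bump speeds, and that pulsed input can select one opposed to the stimulus. Their motivating problem was the illusion under continuous illumination. For continuous input, however, their analysis concerns bumps that follow the stimulus. It leaves open whether the circuit can reverse a motion that nothing has sampled, and what speed it would then report.

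We answer these questions for weak stimuli and a Heaviside firing rate. A continuously rotating stimulus can drive a resting bump backwards for all time. At long delay, and near a resonance, the bump moves at the alias speed that a camera with frame interval $\tau$ would record. These results hold for all smooth even kernels that satisfy a lateral inhibition condition, and they concern the full field equations.

Earlier neural field studies of moving input treat locking and its failure [7, 8]. Delayed interface equations have been used to study perturbed bumps [11, 16], and a delayed ring model has been shown to replay activity backwards after a reversed cue [18]. The closest precedent for our mechanism is in optics. Forced oscillators with long feedback loops carry $2\pi$ phase kinks [9, 14]. Banerjee and Hall [4] formally derived a continuum of Adler equations for such an oscillator, and found that forcing near a side mode produces a fixed number of phase slips per round trip. They note that their reduction does not decide whether the slips persist, and in their simulations stronger forcing destroys them. Delay-induced transport against a traveling wave has also been reported for active particles [21].

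Persistence is the main mathematical difficulty here as well. The spectral gap of a stationary bump closes as $\tau\to\infty$, so standard perturbation theory covers a range of amplitudes that shrinks with the delay. We use order instead: under lateral inhibition, moving any bump edge to the right pushes the other edges to the right. The passage from order preservation to a mean speed follows Poincaré's argument for circle maps and its extension to Frenkel–Kontorova chains [3]. Our treatment of the distant past is related to the exponential ordering of Smith and Thieme [20].

Section 2 introduces the model, and Section 3 derives exact interface equations and a comparison principle. In Section 4 we show that the perceived speed exists, with an error bound independent of the delay (Theorem 4.1). Section 5 identifies its long-delay limit and proves the aliasing law (Theorems 5.1 and 5.2, Corollary 5.3). Section 6 treats finite delays (Theorem 6.1) and, for cosine kernels, ties reversal to the speed equation of [15].

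## 2. The Model

On the ring $\mathbb T=\mathbb R/2\pi\mathbb Z$ we consider

$$
\partial_tu_j=-u_j+w*H(u_j-\theta)+w_c*H\big(u_k(\cdot,t-\tau)-\theta\big)+\varepsilon I(x-ct),\qquad t>0, \tag{1}
$$

where $\{j,k\}=\{1,2\}$, $H$ is the Heaviside function, and $\tau\ge0$. The kernels $w,w_c\in C^\infty(\mathbb T)$ are even. The stimulus $I\in C^\infty(\mathbb T)$ has period $\Lambda=2\pi/N$, so it represents a wheel with $N\ge1$ spokes. Its amplitude $\varepsilon\ge0$ and speed $c$ are constant.

We assume throughout that the input-free network has a stationary bump. That is, for some $a\in(0,\pi)$ the function
$$U(x)=\int_{-a}^a(w+w_c)(x-z)\,dz$$
satisfies $U>\theta$ for $|x|<a$ and $U<\theta$ for $a<|x|\le\pi$. We also assume the lateral inhibition condition

$$
w(0)>0>w(2a),\qquad w_c(0)>0>w_c(2a). \tag{2}
$$

Thus each kernel is locally excitatory and satisfies Amari's stability condition [2]. Set

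$$
A=w(0)-w(2a),\quad B=w(0)+w(2a),\quad A_c=w_c(0)-w_c(2a),\quad B_c=w_c(0)+w_c(2a),
$$

and $g=A+A_c=-U'(a)$. By (2), $|B|<A$ and $|B_c|<A_c$.

The main example is that of [15]:

$$
w=\cos x,\qquad w_c=\bar w\cos x,\qquad \bar w>0,\qquad 0<\theta<1+\bar w. \tag{3}
$$

Its wide bump has $(1+\bar w)\sin2a=\theta$ with $a\in(\pi/4,\pi/2)$, so (2) holds.

It remains to specify initial data. Let $\varepsilon_0>0$ be a small constant, to be fixed in Section 4. For $\ell\in\mathbb Z$ put $\beta=2\pi\ell/\tau$, with $\beta=0$ if $\ell=0$. A *history of class $\ell$* is a continuous map $[-\tau,0]\to C^1(\mathbb T)^2$ such that $|\beta|\le\varepsilon_0$ and, for some $x_0$,

$$
\|u_j(\cdot,t)-U(\cdot-x_0-\beta t)\|_{C^1}\le\varepsilon_0,\qquad -\tau\le t\le0,\quad j=1,2. \tag{4}
$$

Class $0$ describes a bump near rest, and class $\ell$ a bump that makes $\ell$ turns per delay.

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $w,w_c,\theta,a$ and $I$. They are unchanged when $I$ is translated, and they do not depend on $\tau$, $c$, $\ell$, $\varepsilon$ or $\varepsilon_0$. We always take $\varepsilon\le\varepsilon_0$.

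## 3. Interface Dynamics

With a Heaviside firing rate, the field is determined by the history of its threshold crossings [2, 6]. We keep this history in full, so that the interface equations involve no approximation.

### 3.1. Exact interface equations

Fix $r_*>0$ so that every function within $C^1$ distance $r_*$ of a translate of $U$ crosses $\theta$ exactly twice, with slope at least $g/2$ in absolute value. On this neighborhood the crossings, and hence the right side of (1), are locally Lipschitz. So (1) has a unique solution in $C^1(\mathbb T)^2$, which continues as long as both layers stay within $r_*/2$ of translates of $U$. For $t>0$ the crossings move with velocity $-\partial_tu/\partial_xu$, which is bounded by $C$.

After translating $I$, we may take $x_0=0$. Let $x_j^\pm(t)$ be the edges in the coordinate $y=x-\beta t$, lifted continuously to $\mathbb R$ from values near $\pm a$. Extend them by constants for $t<-\tau$. Then $x_j^\pm=\pm a+O(\varepsilon_0)$ for $t\le0$.

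A *path* is any continuous $\mathbb R^4$-valued function $x=(x_j^\sigma)$ of time, indexed by $j=1,2$ and $\sigma=\pm$. Put $\tilde c=c-\beta$ and $J(\xi)=\int_0^\infty e^{-s}I(\xi+cs)\,ds$, and define

$$
\begin{aligned}
\mathcal U_j[x](y,t)=\int_0^\infty e^{-s}\bigg[&\int_{x_j^-(t-s)}^{x_j^+(t-s)}w(y+\beta s-z)\,dz\\
&+\int_{x_k^-(t-s-\tau)}^{x_k^+(t-s-\tau)}w_c(y+\beta s-z)\,dz\bigg]ds+\varepsilon J(y-\tilde ct).
\end{aligned}
$$

The derivatives of $J$ are bounded independently of $c$. Since $\beta\tau\in2\pi\mathbb Z$, variation of constants in (1) gives

$$
u_j(y+\beta t,t)=\mathcal U_j[x](y,t)+e^{-t}h_j(y+\beta t),\qquad t\ge0, \tag{5}
$$

where $h_j=u_j(\cdot,0)-\mathcal U_j[x](\cdot,0)$ satisfies $\|h_j\|_{C^1}\le C\varepsilon_0$. Define the residual of a path by
$$R_j^\sigma[x](t)=\sigma\big(\theta-\mathcal U_j[x](x_j^\sigma(t),t)\big).$$
The edges of a solution therefore satisfy

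$$
|R_j^\sigma[x](t)|\le C\varepsilon_0e^{-t},\qquad t\ge0. \tag{6}
$$

The residual is invariant under time shifts in the frame of the stimulus, and under rotation by whole spokes. For $s_0\in\mathbb R$ and $m\in\mathbb Z$,

$$
\hat x(t)=x(t+s_0)-\tilde cs_0+m\Lambda\quad\Longrightarrow\quad R[\hat x](t)=R[x](t+s_0). \tag{7}
$$

Scalars are added to all four components, and inequalities between paths are componentwise.

Write $x_j^\pm=p_j\pm(a+b_j)$, so that $p_j$ is the center and $b_j$ the change in half-width. For $\varepsilon_0\le\eta\le1$, call a path *$\eta$-slow* on $(-\infty,T]$ if for all $t\le T$ and $s\ge0$,

$$
|b_j(t)|\le\eta,\qquad |p_j(t)-p_j(t-s)|\le\eta(1+s),\qquad |p_j(t)-p_k(t-\tau)|\le\eta. \tag{8}
$$

Slow paths form a convex set, and translates of slow paths are slow. For a slow path,

$$
\|\mathcal U_j[x](\cdot,t)-U(\cdot-p_j(t))\|_{C^1}\le C\eta. \tag{9}
$$

We will need the Taylor expansion of $R$. Put
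$$r=p_j(t)+\beta s-p_j(t-s),\qquad b=b_j(t),\qquad \tilde b=b_j(t-s).$$
Define $r_c$ and $\tilde b_c$ in the same way, with the past values taken in layer $k$ at time $t-s-\tau$. With $W(x)=\int_0^xw$, the within-layer integral at the edge $x_j^\sigma(t)$ equals
$$W(2a+\sigma r+b+\tilde b)-W(\sigma r+b-\tilde b),$$
and the cross-layer integral has the same form. Separating the parts that are even and odd in $\sigma$, and using $U(a)=\theta$ and $w'(0)=w_c'(0)=0$, we get

$$
\frac{R_j^+-R_j^-}2=gb-\int_0^\infty e^{-s}\big[B\tilde b+B_c\tilde b_c+O_2\big]ds-\frac\varepsilon2\big[J(x_j^+-\tilde ct)+J(x_j^--\tilde ct)\big], \tag{10}
$$

$$
\begin{aligned}
\frac{R_j^++R_j^-}2={}&\int_0^\infty e^{-s}\big[Ar+A_cr_c-w'(2a)\,r(b+\tilde b)-w_c'(2a)\,r_c(b+\tilde b_c)+O_3\big]ds\\
&-\frac\varepsilon2\big[J(x_j^+-\tilde ct)-J(x_j^--\tilde ct)\big].
\end{aligned} \tag{11}
$$

Here $O_2$ and $O_3$ are smooth functions of $\mathbf z=(r,r_c,b,\tilde b,\tilde b_c)$ with bounded third derivatives. They satisfy $|O_2|\le C|\mathbf z|^2$ and $|O_3|\le C(|r|+|r_c|)|\mathbf z|^2$.

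### 3.2. Ordering of bump edges

By (2), each edge responds positively to recent edge positions. The response to the distant past can have either sign, because the bump has moved since then. The next lemma shows that the recent past dominates.

**Lemma 3.1.** *Let $\kappa=\min\{w(0),-w(2a),w_c(0),-w_c(2a)\}$. There is $\eta_0>0$, independent of $\tau$ and $c$, with the following property. Let $x,y$ be $\eta$-slow on $(-\infty,T]$, where $\varepsilon_0\le\eta\le\eta_0$ and $T\ge0$, and put $d=y-x$. Suppose that for some $D>0$,*

$$
|d(t)-D|\le\tfrac D2\big(1+\eta(-t-\tau)_+\big)\quad(t\le0),\qquad R[y](t)-R[x](t)\ge-\tfrac\kappa4De^{-t}\quad(0\le t\le T).
$$

*Then $d>0$ on $[0,T]$.*

*Proof.* Every path on the segment from $x$ to $y$ is slow. Integrating the derivative of $R$ along this segment gives

$$
R_j^\sigma[y]-R_j^\sigma[x]=\Gamma d_j^\sigma(t)-\int_0^\infty e^{-s}\sum_{\sigma'}\Big[\mathcal K_{\sigma\sigma'}d_j^{\sigma'}(t-s)+\mathcal K^c_{\sigma\sigma'}d_k^{\sigma'}(t-s-\tau)\Big]ds. \tag{12}
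$$

By (8) and (9), $\Gamma=g+O(\eta)$ and
$$\mathcal K_{\sigma\sigma'}=\sigma\sigma'w\big((\sigma-\sigma')a\big)+O\big(\eta(1+s)\big),$$
and likewise for $\mathcal K^c$ with $w_c$. The leading term of each $\mathcal K$ and $\mathcal K^c$ is at least $\kappa$.

Let $S_j(t)=\sum_{\sigma'}\big(|d_j^{\sigma'}(t)|+|d_k^{\sigma'}(t-\tau)|\big)$, and set

$$
Y_j(t)=\int_0^\infty e^{-s}S_j(t-s)\,ds,\qquad Z_j(t)=\int_0^\infty se^{-s}S_j(t-s)\,ds.
$$

Then $Y_j'=-Y_j+S_j$ and $Z_j'=-Z_j+Y_j$. Each of the four values of $d$ in $S_j(-s)$ lies within $\frac D2(1+\eta s)$ of $D$, so its negative part is at most $D\eta s/2$. For $\eta\le1/2$ it also follows that $Y_j(0)\ge D$ and $Z_j(0)\le8D$. In particular $Y_j(t)\ge De^{-t}$ for $t\ge0$.

Put $\alpha=\min\{1/8,\kappa/(4g)\}$. Let $t_*$ be the supremum of those $t_1\le T$ for which $d>0$ and $Z_j<2Y_j/\alpha$ hold on $[0,t_1]$, for both $j$. These inequalities hold at $t=0$, and $d\ge D/2$ on $[-\tau,0]$.

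For $0\le t\le t_*$, negative values of $d$ enter (12) only when $s>t$. Their integral against $e^{-s}$ is at most $2\eta De^{-t}$ in absolute value. Hence

$$
\Gamma d_j^\sigma(t)\ge\kappa Y_j-C\eta(Y_j+Z_j)-\big(C\eta+\tfrac\kappa4\big)De^{-t}\ge\tfrac\kappa2Y_j,
$$

provided $\eta_0$ is small. Since $0<\Gamma\le2g$, we get $d_j^\sigma\ge\alpha Y_j>0$. Therefore $Y_j'\ge-(1-\alpha)Y_j$, which gives
$$(Z_j-Y_j/\alpha)'\le-(Z_j-Y_j/\alpha).$$
As $Z_j(0)\le Y_j(0)/\alpha$, we have $Z_j\le Y_j/\alpha$ on $[0,t_*]$. Both strict inequalities thus hold at $t_*$, and continuity forces $t_*=T$. ∎

**Corollary 3.2.** *Let $\varepsilon_0$ be sufficiently small. Let $x$ be the edge path of a solution, and suppose it is $\eta$-slow on $(-\infty,T]$ with $\varepsilon_0\le\eta\le\eta_0$.*

*(a) Let $0\le s_0\le T$, $\Delta\in\mathbb R$ and $M\ge1$. If*
$$|x(t+s_0)-x(t)-\Delta|\le M\big(1+\eta(-t-\tau)_+\big)\qquad(t\le0),$$
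*then $|x(t+s_0)-x(t)-\Delta|\le2M+\Lambda$ for $0\le t\le T-s_0$.*

*(b) Let $T=\infty$, and let $y$ be $\eta$-slow on $\mathbb R$. If $e^tR[y](t)$ is bounded below for $t\ge0$, then $x-y$ is bounded above for $t\ge0$. The same holds with "above" and "below" exchanged.*

*Proof.* (a) Choose $m$ so that $D=\Delta-\tilde cs_0+m\Lambda$ lies in $[2M,2M+\Lambda)$. By (6) and (7), Lemma 3.1 applies to $x$ and $\hat x$. It gives $x(t+s_0)-x(t)-\Delta>-D$. For the upper bound, choose $m$ so that $-(\Delta-\tilde cs_0+m\Lambda)$ lies in the same interval, and exchange $x$ and $\hat x$.

(b) The difference $y-x$ grows at most linearly as $t\to-\infty$. So for large $m$ the lemma applies to $x$ and $y+m\Lambda$, with $D=m\Lambda$. For the reverse bound use $y-m\Lambda$ and $x$. ∎

## 4. Perceived Speed under Continuous Motion

The comparison principle applies only while the path is slow, and the stimulus can steepen the path on every pass around the delay loop. Two effects limit this steepening. Comparison bounds the oscillation of the path, and repeated synaptic filtering turns bounded oscillation into a small derivative.

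**Theorem 4.1.** *There are $\varepsilon_0>0$ and $C$ such that the following holds for all $\tau\ge0$, $c\in\mathbb R$ and $0\le\varepsilon\le\varepsilon_0$. Every history of class $\ell$ generates a global solution of (1), whose active set in each layer is a single interval. The continuously lifted centers $P_j(t)$ of these intervals satisfy*

$$
|P_j(t)-P_j(0)-v_\ell\,t|\le C,\qquad t\ge0,\quad j=1,2, \tag{13}
$$

*where $v_\ell=v_\ell(\varepsilon,c,\tau)$ is the same for all histories of class $\ell$.*

We call $v_\ell$ the *perceived speed*, and write $v=v_0$ for a bump started near rest.

*Proof.* Let $\eta=K\sqrt{\varepsilon_0}$. We will choose $K\ge1$ first, and then $\varepsilon_0$ so small that $K^3\sqrt{\varepsilon_0}\le1$ and $\eta$ is as small as needed. The constants $C$ below do not depend on $K$. Suppose the solution exists up to time $T\ge0$ and its path is $\eta$-slow on $(-\infty,T]$. Steps 1–3 show that the path is in fact $\eta/2$-slow.

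*Step 1: an equation for the centers.* Since $|B|+|B_c|<g$, taking suprema in (10) and using (6) gives
$$\sup_{t\le T}|b_j(t)|\le C(\varepsilon_0+\eta^2).$$
Put $\mu=A_c/g\in(0,1)$ and
$$q_j(t)=\int_0^\infty e^{-s}\big[(1-\mu)p_j(t-s)+\mu p_k(t-s-\tau)\big]ds.$$
By (6), (11) and the bound on $b_j$,
$$|p_j-q_j|\le C(\varepsilon_0+\eta^3)\le C\varepsilon_0$$
on $[0,T]$. The same bound holds for $t\le0$, where both terms are $O(\varepsilon_0)$. Differentiating $q_j$ yields

$$
q_j'=-\mu q_j+\mu q_k(t-\tau)+e_j(t),\qquad|e_j|\le C\varepsilon_0,\qquad t\le T, \tag{14}
$$

with $e_j$ continuous. Let $\gamma_n(s)=\mu^ns^{n-1}e^{-\mu s}/(n-1)!$ for $s>0$, and $\gamma_n=0$ otherwise. Integrating (14) from $-\infty$ and iterating gives

$$
q_j(t)=(\gamma_n*q_{j_n})(t-n\tau)+\frac1\mu\sum_{l=1}^n(\gamma_l*e_{j_{l-1}})\big(t-(l-1)\tau\big). \tag{15}
$$

Here convolution is in time, $j_0=j$, and $j_l$ alternates between the layers.

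*Step 2: bounded oscillation.* Let $L=\tau+\varepsilon_0^{-1/2}$ and $Q(t)=\max_j\sup_{t'\le t}|q_j(t')|$. The homogeneous part of (14) preserves order and constants, so $Q(t)\le C\varepsilon_0(1+t)$ for $t\ge0$. Equation (15) with $n=1$ gives $Q(t)\le Q(t-\tau)+C\varepsilon_0$. Together these show that $Q(t)\le C\sqrt{\varepsilon_0}$ for $t\le\min(L,T)$.

Consequently Corollary 3.2(a) applies with $M=1$ and $\Delta=0$ for every $s_0\le\min(L,T)$. So each edge varies by at most $2+\Lambda$ on any interval of length $L$ in $(-\infty,T]$. Hence

$$
|p_j(t)-p_j(t')|+|q_j(t)-q_j(t')|\le C\big(1+|t-t'|/L\big),\qquad t,t'\le T. \tag{16}
$$

*Step 3: smoothing.* The density $\gamma_l$ is unimodal, with mode $s_l=(l-1)/\mu$. Its derivative, taken as a measure when $l=1$, has integral zero. By Stirling's formula and integration by parts,

$$
\int|\gamma_l'|=2\sup\gamma_l\le Cl^{-1/2},\qquad\int|s-s_l|\,|\gamma_l'(s)|\,ds=1.
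$$

Differentiate (15), placing the derivative on the densities. In the first term, subtract the constant $q_{j_n}(t-n\tau-s_n)$ from $q_{j_n}$ and apply (16). This gives
$$|q_j'(t)|\le C\big(n^{-1/2}+L^{-1}+\varepsilon_0n^{1/2}\big).$$
With $n=\lceil1/\varepsilon_0\rceil$ we obtain $|q_j'|\le C\sqrt{\varepsilon_0}$. By (14), also $|q_j(t)-q_k(t-\tau)|\le C\sqrt{\varepsilon_0}$.

With Step 1, this proves (8) with $\eta$ replaced by $C_1\sqrt{\varepsilon_0}$, where $C_1\ge1$ is independent of $K$. Choose $K=2C_1$. The path is then $\eta/2$-slow. By (5) and (9), both layers are within $C\eta<r_*/2$ of translates of $U$. The path is slow at $T=0$, so continuation shows that the solution is global and $\eta$-slow on $\mathbb R$.

*Step 4: the speed.* Let $s_0\ge0$ be arbitrary. By (8) and (16), for $t\le0$,
$$|x(t+s_0)-x(t)-p_1(s_0)|\le C(1+|t|/L)\le C\big(1+\eta(-t-\tau)_+\big),$$
because $L\ge\tau$ and $L\ge1/\eta$. Corollary 3.2(a) now gives
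$$|p_1(t+s_0)-p_1(t)-p_1(s_0)|\le C,\qquad t,s_0\ge0.$$
Thus $p_1+C$ is subadditive and $p_1-C$ is superadditive. By Fekete's lemma, $\tilde v=\lim p_1(t)/t$ exists and $|p_1(t)-\tilde vt|\le C$. Also $|p_2-p_1|\le C$, by (8) and (16). This proves (13) with $v_\ell=\tilde v+\beta$.

Finally, take two histories of class $\ell$ and write both paths in the same coordinate. Both are slow and satisfy (6). By Corollary 3.2(b) their difference is bounded, so their speeds agree. ∎

From now on $\varepsilon_0$ and $\eta=K\sqrt{\varepsilon_0}$ are fixed, small enough for the finitely many further smallness conditions below.

## 5. Aliasing at Long Delays

Because the constant in (13) is independent of $\tau$, the first $n$ passes around the loop determine $\tau v_\ell$ to within $C/n$. We can therefore exchange the limits of long time and long delay.

### 5.1. The frame recursion

Suppose a ring is shown still frames, with the stimulus advanced by an angle $\delta$ between frames. In each frame it settles to a stationary bump while receiving the previous frame's activity through $w_c$. Starting from $X_{-1}^\pm=\pm a$, the edges satisfy

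$$
\int_{X_n^-}^{X_n^+}w(X_n^\sigma-z)\,dz+\int_{X_{n-1}^-}^{X_{n-1}^+}w_c(X_n^\sigma-z)\,dz+\varepsilon I(X_n^\sigma-n\delta)=\theta,\qquad\sigma=\pm,\ n\ge0. \tag{17}
$$

Write $X_n^\pm=\bar X_n\pm(a+b_n)$. We consider solutions with $|b_n|\le\eta$ and $|\bar X_n-\bar X_{n-1}|\le\eta$.

**Theorem 5.1.** *Let $0\le\varepsilon\le\varepsilon_0$ and $\delta\in\mathbb R$. The recursion (17) has exactly one such solution, and there is a number $\rho_\varepsilon(\delta)$ with*

$$
|\bar X_n-n\rho_\varepsilon(\delta)|\le C,\qquad n\ge0. \tag{18}
$$

*For each fixed $\ell$,*

$$
\tau\,v_\ell(\varepsilon,c,\tau)\to2\pi\ell+\rho_\varepsilon(\delta)\qquad\text{as }\ \tau\to\infty,\quad c\to0,\quad c\tau\to\delta\ (\mathrm{mod}\ \Lambda).
$$

*Proof.* We start with a uniqueness statement. Fix $X_{n-1}$ with $|b_{n-1}|\le\eta$. Consider continuous edges $x^\pm(t)$, $t\in\mathbb R$, with half-width within $\eta$ of $a$ and center within $\eta$ of $\bar X_{n-1}$, that solve

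$$
\int_0^\infty e^{-s}\!\int_{x^-(t-s)}^{x^+(t-s)}\!w(x^\sigma(t)-z)\,dz\,ds+\int_{X_{n-1}^-}^{X_{n-1}^+}\!w_c(x^\sigma(t)-z)\,dz+\varepsilon I(x^\sigma(t)-n\delta)=\theta. \tag{19}
$$

As in (12), the difference $d$ of two solutions satisfies
$$(g-C\eta)\sup|d|\le(A+C\eta)\sup|d|.$$
Since $g-A=A_c>0$, we get $d=0$. Time translates of a solution are solutions, so every solution is constant. The constant solutions are exactly the solutions $X_n$ of (17). In particular, (17) has at most one solution.

Now take any sequence of parameters $(c,\tau)$ as in the theorem. Along it $\beta\to0$. Since $v_\ell$ does not depend on the history within its class, we may use
$$u_1=u_2=U(x-x_0-\beta t),\qquad x_0=\tilde c\tau/2.$$
The two layers then remain equal. With edges measured from $x_0+\beta t$, the stimulus term in $\mathcal U_j$ is $\varepsilon J(y-\tilde c(t-\tau/2))$. At $t=(n+\frac12)\tau+t'$, it tends to $\varepsilon I(y-n\delta)$, locally uniformly in $t'$.

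For each $n\ge-1$, the functions $t'\mapsto x((n+\frac12)\tau+t')$ are uniformly Lipschitz on $|t'|<\tau/2$. They are uniformly bounded there by (8). Along a diagonal subsequence they converge locally uniformly for every $n$. For $n=-1$ the limit is $X_{-1}$.

Suppose the limit for $n-1$ is the constant $X_{n-1}$. By (6), (8) and dominated convergence, the limit for $n$ solves (19) and obeys the stated bounds on its center and width. It is therefore a constant $X_n$. This proves existence for (17).

Along this subsequence, (13) gives
$$\limsup\big|(n+\tfrac12)\,\tau(v_\ell-\beta)-\bar X_n\big|\le C\qquad\text{for every }n\ge0.$$
So $\tau(v_\ell-\beta)$ is bounded, and every limit point $\rho$ satisfies $|\bar X_n-(n+\frac12)\rho|\le C$. Hence $\rho=\lim\bar X_n/n$, which depends only on $\varepsilon$ and $\delta$. Since $|\rho|\le\eta$, (18) follows. The original sequence was arbitrary and $\tau\beta=2\pi\ell$, so the convergence follows too. ∎

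The amplitude is held fixed in this limit. A continuously driven network with a long delay thus reports the same speed, to leading order, as a network shown frames $\tau$ apart.

### 5.2. Locking to the alias

The stimulus moves the bump through the difference between its values at the two edges. Define

$$
\Phi(\xi)=\frac{I(\xi+a)-I(\xi-a)}{2A_c},\qquad\Phi_-=\min\Phi,\qquad\Phi_+=\max\Phi.
$$

Call the stimulus *nondegenerate* if $\Phi\not\equiv0$. Since $\Phi$ has mean zero, this means $\Phi_-<0<\Phi_+$.

**Theorem 5.2.** *Let the stimulus be nondegenerate.*

*(a) There is $C_*$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$
\rho_\varepsilon(\delta)=\delta\qquad\text{whenever}\qquad\varepsilon\Phi_-+C_*\varepsilon^2\le\delta\le\varepsilon\Phi_+-C_*\varepsilon^2. \tag{20}
$$

*(b) For fixed $\Delta\notin[\Phi_-,\Phi_+]$,*

$$
\lim_{\varepsilon\to0}\frac{\rho_\varepsilon(\varepsilon\Delta)}\varepsilon=\Delta-\bigg(\frac1\Lambda\int_0^\Lambda\frac{d\xi}{\Delta-\Phi(\xi)}\bigg)^{-1},
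$$

*and this limit is nonzero with the sign of $\Delta$.*

*Proof.* Put $r_n=\bar X_n-\bar X_{n-1}$. The expansion that gave (10) and (11), applied to (17), yields

$$
\begin{aligned}
(g-B)b_n&=B_cb_{n-1}+O\big(\varepsilon+r_n^2+b_n^2+b_{n-1}^2\big),\\
A_cr_n&=\tfrac\varepsilon2\big[I(X_n^+-n\delta)-I(X_n^--n\delta)\big]+O\big(|r_n|(r_n^2+|b_n|+|b_{n-1}|)\big).
\end{aligned}
$$

Since $|r_n|,|b_n|\le\eta$, the second equation gives $|r_n|\le C\varepsilon$. The first then gives $\sup_n|b_n|\le C\varepsilon$. Hence $r_n=\varepsilon\Phi(\xi_n)+O(\varepsilon^2)$, where $\xi_n=\bar X_n-n\delta$. For $\delta/\varepsilon$ in a bounded set, it follows that

$$
\xi_n-\xi_{n-1}=\varepsilon\Phi(\xi_{n-1})-\delta+O(\varepsilon^2). \tag{21}
$$

(a) For $\delta\in[\varepsilon\Phi_-,\varepsilon\Phi_+]$, each step in (21) has size at most $C_2\varepsilon$. Take $C_*$ large. Under (20), every step that starts within $C_2\varepsilon$ of a global maximum of $\Phi$ is positive, so $\xi_n$ cannot cross such a point downwards. Likewise it cannot cross a global minimum upwards. Since $\Phi$ is periodic, $\xi_n$ is bounded, and so $\rho_\varepsilon(\delta)=\delta$.

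(b) Equation (21) is a consistent Euler scheme with step $\varepsilon$ for $\xi'=\Phi(\xi)-\Delta$, $\xi(0)=0$, an equation of Adler type [1]. So $\xi_{\lfloor T/\varepsilon\rfloor}\to\xi(T)$ for each fixed $T>0$. By (18),
$$\limsup_{\varepsilon\to0}\Big|\frac{\rho_\varepsilon(\varepsilon\Delta)}\varepsilon-\Delta-\frac{\xi(T)}T\Big|\le\frac CT.$$
As $T\to\infty$, $-\xi(T)/T$ tends to the harmonic mean of $\Delta-\Phi$, which proves the formula. This harmonic mean has the sign of $\Delta$. Because $\Phi$ is not constant, it is strictly smaller in absolute value than the arithmetic mean $\Delta$. ∎

Combining Theorems 5.1 and 5.2(a) gives the wagon wheel effect under continuous illumination.

**Corollary 5.3.** *Let the stimulus be nondegenerate. Fix $0<\varepsilon\le\varepsilon_0$, an integer $m\ge1$, and $\delta$ in the window (20). Let $c=(m\Lambda+\delta)/\tau$. Then for each fixed $\ell$, as $\tau\to\infty$,*

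$$
v_\ell=c-\frac{2\pi(m-N\ell)}{N\tau}+o(1/\tau).
$$

*If $\delta<0$, then $v_0<0<c$ for all large $\tau$, so every history near rest leads to reversed motion. If also $m=N\ell$, then $v_\ell/c\to1$. In that case reversed and asymptotically veridical motion coexist, each for a set of histories with nonempty interior.*

For small $\varepsilon$ the window (20) contains $0$ in its interior, so negative values of $\delta$ are available. For the kernels (3) and $I=\cos x$, the window is $|\delta|\le\varepsilon/(2\bar w\sin a)-C_*\varepsilon^2$.

## 6. Reversal at Finite Delays

Reversal does not require the long-delay limit. We now compute the perceived speed of a resting bump under a weak stimulus, at any delay.

### 6.1. Drift under a weak stimulus

Write $I=\sum_nI_ne^{inx}$, and call $n\in\mathbb Z$ a frequency of $I$ if $I_n\ne0$. The responses of the center and the width at temporal frequency $\omega$ are governed by

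$$
E_o(\omega)=g(1+i\omega)-A-A_ce^{-i\omega\tau},\qquad E_e(\omega)=g(1+i\omega)-B-B_ce^{-i\omega\tau}.
$$

They satisfy
$$|E_o(\omega)|\ge|A_c+ig\omega|-A_c,\qquad|E_e(\omega)|\ge(g-|B|-|B_c|)\,|1+i\omega|.$$
Let $\lambda>0$ be a lower bound for $|E_o(nc)|$ over all $n\ne0$ that are frequencies of $I$ or sums of two frequencies. Such a bound exists whenever $c\ne0$.

With $\chi(\omega)=\sin\omega\tau+\omega\cos\omega\tau$, put

$$
F_o=A\omega+A_c\chi,\qquad F_e=B\omega+B_c\chi,\qquad F_\times=w'(2a)\,\omega+w_c'(2a)\,\chi.
$$

**Theorem 6.1.** *Let $c\ne0$ and $\tau\ge0$. There are $\varepsilon_\lambda>0$ and $C_\lambda$, depending on $c$ and $\tau$ only through $\lambda$, such that*
$$|v-\varepsilon^2V|\le\frac{C_\lambda\varepsilon^3}{1+\tau}\qquad\text{for }0\le\varepsilon\le\varepsilon_\lambda,$$
*where*

$$
V=\frac2{g+A_c\tau}\sum_{n\ge1}\frac{|I_n|^2}{1+n^2c^2}\bigg[\frac{nF_o\sin^2na}{|E_o|^2}+\frac{nF_e\cos^2na}{|E_e|^2}+F_\times\sin(2na)\operatorname{Re}\frac1{E_o\overline{E_e}}\bigg]_{\omega=nc}. \tag{22}
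$$

*Proof.* Here $\beta=0$, and constants may depend on $\lambda$. We construct slow paths whose residuals have one sign. Let $|\nu|\le C_3\varepsilon^2/(1+\tau)$ and $\vartheta=(c-\nu)t$. In both layers take

$$
p=\nu t+\varepsilon p^{(1)}(\vartheta)+\varepsilon^2p^{(2)}(\vartheta),\qquad b=\varepsilon b^{(1)}(\vartheta)+\varepsilon^2b^{(2)}(\vartheta),
$$

with $2\pi$-periodic profiles. Define
$$\mathcal L_of(\vartheta)=gf(\vartheta)-\int_0^\infty e^{-s}\big[Af(\vartheta-cs)+A_cf(\vartheta-cs-c\tau)\big]ds,$$
and define $\mathcal L_e$ in the same way with $B,B_c$. On $e^{-in\vartheta}$ these operators act by the multipliers $E_{o,e}(\omega)/(1+i\omega)$, where $\omega=-nc$. Also put
$$J_o(\vartheta)=\tfrac12\big[J(a-\vartheta)-J(-a-\vartheta)\big],\qquad J_e(\vartheta)=\tfrac12\big[J(a-\vartheta)+J(-a-\vartheta)\big].$$

Substitute the path into (10) and (11). Since $|\nu|(s+\tau)\le C_3\varepsilon^2(1+s)$, replacing $c-\nu$ by $c$ in the phase lags changes the residuals by $O(\varepsilon^3)$. We obtain, uniformly in $t$,

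$$
\begin{aligned}
\tfrac12(R^++R^-)&=(g+A_c\tau)\nu+\varepsilon\big(\mathcal L_op^{(1)}-J_o\big)+\varepsilon^2\big(\mathcal L_op^{(2)}-\mathcal N_o\big)+O(\varepsilon^3),\\
\tfrac12(R^+-R^-)&=\varepsilon\big(\mathcal L_eb^{(1)}-J_e\big)+\varepsilon^2\big(\mathcal L_eb^{(2)}-\mathcal N_e\big)+O(\varepsilon^3).
\end{aligned}
$$

The errors are controlled by $C_3$ and the $C^1$ norms of the profiles. The terms $\mathcal N_o$ and $\mathcal N_e$ are quadratic in translates of $p^{(1)}$, $b^{(1)}$ and $J'$. Explicitly,

$$
\mathcal N_o=\int_0^\infty e^{-s}\big[w'(2a)\,\Pi_s+w_c'(2a)\,\Pi_{s+\tau}\big]ds-J_o'\,p^{(1)}-J_e'\,b^{(1)},
$$

where $\Pi_s=\big(p^{(1)}(\vartheta)-p^{(1)}(\vartheta-cs)\big)\big(b^{(1)}(\vartheta)+b^{(1)}(\vartheta-cs)\big)$.

The terms of order $\varepsilon$ vanish if the coefficients of $e^{-in\vartheta}$ in $p^{(1)}$ and $b^{(1)}$ are

$$
\hat p_n=\frac{iI_n\sin na}{E_o(-nc)}\quad(n\ne0),\qquad\hat p_0=0,\qquad\hat b_n=\frac{I_n\cos na}{E_e(-nc)}.
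$$

Let $\langle\cdot\rangle$ denote the mean over $\vartheta$. Take $b^{(2)}=\mathcal L_e^{-1}\mathcal N_e$, and let $p^{(2)}$ be the mean-zero solution of $\mathcal L_op^{(2)}=\mathcal N_o-\langle\mathcal N_o\rangle$. Since $g|1+i\omega|\le|E_o(\omega)|+g$, all inverse multipliers used are bounded in terms of $\lambda$. As $I$ is smooth, so are the Sobolev norms, and hence the $C^1$ norms, of all four profiles. We are left with

$$
R^\pm=(g+A_c\tau)\nu-\varepsilon^2\langle\mathcal N_o\rangle+O(\varepsilon^3).
$$

Fix $C_3=(|\langle\mathcal N_o\rangle|+1)/A_c$, and let $C_4\varepsilon^3$ bound the error. For small $\varepsilon$, the speeds
$$\nu_\pm=\frac{\varepsilon^2\langle\mathcal N_o\rangle\pm C_4\varepsilon^3}{g+A_c\tau}$$
satisfy the assumed bound on $\nu$. They give $\eta$-slow paths with $R\ge0$ and $R\le0$, respectively. Corollary 3.2(b) yields $\nu_-\le v\le\nu_+$.

It remains to evaluate $\langle\mathcal N_o\rangle$. Parseval's identity and $\operatorname{Im}[(1-i\omega)E_{o,e}(\omega)]=F_{o,e}(\omega)$ give

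$$
-\langle J_o'p^{(1)}\rangle=\sum_{n\ne0}\frac{n|I_n|^2F_o(nc)\sin^2na}{(1+n^2c^2)|E_o(nc)|^2},\qquad
-\langle J_e'b^{(1)}\rangle=\sum_{n\ne0}\frac{n|I_n|^2F_e(nc)\cos^2na}{(1+n^2c^2)|E_e(nc)|^2}.
$$

Similarly,

$$
\langle\Pi_s\rangle=\sum_{n\ne0}|I_n|^2\sin(2na)\sin(ncs)\operatorname{Re}\frac1{E_o(nc)\overline{E_e(nc)}}.
$$

The integrals of $\sin\omega s$ and $\sin\omega(s+\tau)$ against $e^{-s}$ are $\omega/(1+\omega^2)$ and $\chi(\omega)/(1+\omega^2)$. Combining the terms $\pm n$ gives $\langle\mathcal N_o\rangle=(g+A_c\tau)V$. ∎

### 6.2. Reversal bands for cosine weights

For the kernels (3), Parks and Kilpatrick [15] found that the speeds of co-located input-free traveling bumps of equal width are zeros of

$$
F(\omega)=\omega+\bar w\,\omega\cos\omega\tau+\bar w\sin\omega\tau.
$$

The sign of $F$ between its zeros determines the direction of perceived motion.

**Corollary 6.2.** *Take the kernels (3) with their wide bump, and $I=\cos Nx$.*

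*(a) If $F(Nc)\ne0$, then $v$ has the sign of $F(Nc)$ for all sufficiently small $\varepsilon>0$. In particular, motion is reversed if $c>0$ and $F(Nc)<0$.*

*(b) If $\sin N\delta\ne0$, then $\rho_\varepsilon(\delta)$ has the sign of $\sin N\delta$ for all sufficiently small $\varepsilon>0$.*

*Proof.* For these kernels, $F_o=2F\sin^2a$, $F_e=2F\cos^2a$ and $F_\times=-F\sin2a$. Put
$$\alpha_n=\frac{\sin a\,\sin na}{E_o(nc)},\qquad\tilde\alpha_n=\frac{\cos a\,\cos na}{E_e(nc)}.$$
The bracket in (22) becomes

$$
2F(nc)\Big[(n-1)\big(|\alpha_n|^2+|\tilde\alpha_n|^2\big)+|\alpha_n-\tilde\alpha_n|^2\Big]. \tag{23}
$$

For $n\ge2$ the factor multiplying $F(nc)$ is positive, since $\alpha_n$ and $\tilde\alpha_n$ cannot both vanish. For $n=1$ it is positive because
$$\alpha_1-\tilde\alpha_1=-\frac{g(1+ic)\cos2a}{E_o(c)E_e(c)}\ne0.$$
Only $n=N$ contributes to (22), which proves (a).

For (b), take the limit in Theorem 5.1. Then $E_o(nc)\to A_c(1-e^{-in\delta})$ for $n=N$ and $n=2N$. Both limits are nonzero, so one value of $\lambda$ serves for all large $\tau$. Also $F(Nc)\to\bar w\sin N\delta$, and the factor in (23) has a positive limit by the same argument as above. Theorem 6.1 therefore gives $\rho_\varepsilon(\delta)=k_\delta\,\varepsilon^2\sin N\delta+O(\varepsilon^3)$, where $k_\delta>0$ and the error constant depends on $\delta$. ∎

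Part (b) is the rule for film: a grating appears reversed when it advances between one half and one whole period per frame, modulo whole periods. At finite delay, reversal bands exist whenever $\tau>3\pi/(2\bar w)$, since $F(3\pi/2\tau)=3\pi/(2\tau)-\bar w$.

### 6.3. An obstruction to reversal

There is a partial converse that holds at every amplitude. Suppose a bump moves backwards at mean speed $v<0<c$ and repeats its motion each time the stimulus gains a full turn on it. In the frame of the stimulus, the solution is then nonconstant and has period $2\pi/(c-v)<2\pi/c$. A power balance of Manley–Rowe type [13] excludes this when $F$ is positive on the positive axis, as it is for $\tau=0$.

**Proposition 6.3.** *Take the kernels (3), and suppose $F(\omega)>0$ for all $\omega>0$. Let $c>0$, and allow any $I$ and any amplitude $\varepsilon$, however large. If a bounded solution with $u_1=u_2$ has a time period $T<2\pi/c$ in the frame $\xi=x-ct$, then it is stationary in that frame.*

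*Proof.* The spatial Fourier modes of $u-\varepsilon J(\xi)$ other than $\pm1$ decay like $e^{-t}$, so they vanish by periodicity. Thus $u=\varepsilon J(\xi)+\operatorname{Re}(\zeta(t)e^{-i\xi})$, where

$$
\zeta'+(1+ic)\zeta=G(t)+\bar we^{-ic\tau}G(t-\tau),\qquad G(t)=\int_{\mathbb T}H(u-\theta)e^{i\xi}\,d\xi.
$$

Let $\Omega=2\pi/T$ and $\omega_m=c+m\Omega$. The coefficients of $e^{im\Omega t}$ satisfy
$$\zeta_m=G_m\,\frac{1+\bar we^{-i\omega_m\tau}}{1+i\omega_m}.$$
For almost every $t$, we have $\frac d{dt}\int_{\mathbb T}(u-\theta)_+\,d\xi=\operatorname{Re}(\zeta'\overline G)$. Averaging over a period gives

$$
\sum_{m\in\mathbb Z}\frac{mF(\omega_m)}{1+\omega_m^2}\,|G_m|^2=0.
$$

Since $F$ is odd and $\Omega>c>0$, we have $mF(\omega_m)>0$ for every $m\ne0$. Hence $G_m=\zeta_m=0$ for $m\ne0$, and $\zeta$ is constant. ∎

## 7. Discussion

We have shown that the delay-coupled field of [15] needs no pulsed input to reverse perceived motion. At long delay its mean speed is that of a frame-based system, and near each resonance it obeys the aliasing law of a camera. The model has no sampling clock, so agreement with that law does not by itself show that a system takes snapshots.

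The resonances occur where the temporal frequency $Nc/2\pi$ is near a multiple of $1/\tau$. This is qualitatively consistent with the dependence of the illusion on temporal frequency [22]. The coexistence in Corollary 5.3 supplies two competing percepts, as a rivalry account requires [12]. We have not shown spontaneous switching between them, which would be natural to study after adding noise or adaptation [5, 10].

The results have several limits. The threshold $\varepsilon_0$ is small and not explicit, and the reversed speed in Corollary 5.3 is only a fraction $O(\varepsilon)$ of the stimulus speed. The simulations in [4] suggest that some restriction on amplitude is needed. We determine the mean speed and bound the deviation from it, but we do not prove convergence to a periodic orbit. Proposition 6.3 excludes only synchronous reversed states that repeat once per lap. Finally, the comparison principle uses the Heaviside firing rate and a uniform delay, and its extension to sigmoidal rates and spatially dependent delays remains open.
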